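\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\CP}{\mathcal{CP}}
\newcommand{\TP}{\mathcal{TP}}
\newcommand{\CPTP}{\mathcal{CPTP}}
\newcommand{\Poly}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CPone}{\hat{\Phi}_{CP1}}
\newcommand{\PLS}{\hat{\Phi}_{PLS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Dimension-Free Hyperplane Projection onto Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

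\begin{document}
\maketitle

\begin{abstract}
The last step of projected least-squares (PLS) process tomography moves a bipartite state into the set of Choi matrices without increasing its Frobenius distance to any channel. For a $d$-dimensional system, the hyperplane intersection projection (HIP) algorithm does this by diagonalising a $d^2\times d^2$ matrix many times, learning one supporting hyperplane of the positive cone each time. We ask how much a single diagonalisation can reveal about the set of channels. We show that it gives the distance to this set up to a universal factor, together with an explicit channel and an explicit second hyperplane that certify the estimate from both sides. With the second hyperplane, each diagonalisation reduces the squared distance by a factor $6/7$, for every input and in every dimension. Alternating projections, Dykstra's algorithm and single-hyperplane HIP need order $d^2$ diagonalisations to gain a fixed factor in the worst case. We also obtain a dimension-free rate for the exact Frobenius projection. At the price of a factor $2$ in the error bounds, the last step of PLS needs no further large diagonalisation, and costs $\tilde O(rd^3+d^4)$ operations for an input of rank $r$. The proofs rest on a sharp Frobenius-norm inequality for pairs of positive matrices.
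\end{abstract}

\section{Introduction}

Quantum process tomography estimates an unknown channel from measurement data. Linear inversion gives an estimate of the Choi matrix $\Phi$ in closed form, but this estimate is usually unphysical. It has to be moved into the set $\CPTP$ of Choi matrices, which is the intersection of the positive cone $\CP$ with an affine space $\TP$.

The projected least-squares (PLS) method of Surawy-Stepney, Kahn, Kueng and Gu\c{t}\u{a} \cite{SKKG} does this in two steps. The first thresholds the spectrum of the linear estimate and returns a state $\CPone$. The second may return any $\PLS\in\CPTP$ such that
\begin{equation}\label{eq:fejer}
\|\PLS-\Phi\|_2\le\|\CPone-\Phi\|_2\qquad\text{for all }\Phi\in\CPTP .
\end{equation}
Property \eqref{eq:fejer} transfers the statistical guarantees of $\CPone$ to the final estimator. The second step dominates the running time, because each of its iterations diagonalises a $d^2\times d^2$ matrix, where $d$ is the system dimension.

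Several iterative methods have been used for this task and for closely related ones. They include alternating projections (AP) and Douglas--Rachford splitting \cite{CDLPW}, Dykstra's algorithm \cite{Dykstra,Knee}, and optimisation of the dual problem \cite{Malick,SKKG}. In the simulations of \cite{SKKG}, AP and Dykstra's algorithm stall on five qubits. The hyperplane intersection projection (HIP) algorithm introduced there performs much better. It extracts a supporting hyperplane of $\CP$ from each diagonalisation and projects onto the intersection of $\TP$ with several stored half-spaces; see \cite{Pang} for a related general scheme. No convergence rate for HIP is given in \cite{SKKG}. General theory supplies linear rates for projection methods in terms of a regularity constant of the two sets \cite{BB}, which here grows with $d$. The standard bound for interior-point methods is $O(d\log(1/\epsilon))$ Newton steps \cite{NN}.

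There is also a non-iterative correction, which conjugates the state by the inverse square root of its ancilla marginal \cite{Xiao,BZAF}. Afham, Sen and Tomamichel \cite{AST}, building on \cite{AT}, recently used the fact that this \emph{partial normalisation} is the projection in Bures distance to show that it at most doubles the Bures error. It has no such guarantee in the Frobenius distance, on which the analysis of PLS is based. We will see that it can increase the Frobenius error by a factor of order $d$.

In this work we ask whether the hyperplane used by HIP is all that one can learn about $\CPTP$ from a diagonalisation. It turns out that the same spectral data determine a second hyperplane, which is found by solving a concave problem over $d\times d$ matrices. Together with $\TP$, the two hyperplanes cut out a polyhedron that contains $\CPTP$. The distance from the current point to this polyhedron is at least $1/\sqrt7$ times its distance to $\CPTP$ (Theorem \ref{thm:two}). The construction has three consequences. In the following, $\delta_0$ is the distance from the input to $\CPTP$.
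\begin{enumerate}
\item A channel satisfying \eqref{eq:fejer} up to a factor $2$ can be computed from the eigenvectors that the first step of PLS has already produced (Theorem \ref{thm:one} and Proposition \ref{prop:cost}).
\item A channel satisfying \eqref{eq:fejer} exactly can be computed with $O(1+\log(1/\delta_0))$ diagonalisations. The usual final mixing with the depolarising channel is not needed (Theorem \ref{thm:rates}).
\item The exact Frobenius projection of any Hermitian matrix onto $\CPTP$ can be approximated to within $\epsilon\delta_0$ with $O(1/\epsilon^2)$ diagonalisations (Theorem \ref{thm:rates}).
\end{enumerate}
All constants are universal, and no assumption is made on rank, spectral gaps or noise. To our knowledge these are the first guarantees for Frobenius projection onto channels that do not deteriorate with the dimension. For comparison, we show that the worst-case iteration count of AP is of order exactly $d^2$, and that the same lower bound holds for Dykstra's algorithm and for HIP with a single hyperplane (Proposition \ref{prop:slow}).

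\paragraph{Roadmap}
Section \ref{sec:background} fixes notation. Section \ref{sec:methods} introduces the construction, the matrix inequality behind it, and the algorithms. Section \ref{sec:bounds} states the main results and extends them to instruments, measurements and correlation matrices. Section \ref{sec:comparison} treats the earlier methods. The proofs are in the appendices.

\section{Background}\label{sec:background}

We work with Hermitian matrices on $\mathbb C^d\otimes\mathbb C^d$. The first factor is the system and the second is the ancilla. We write $\ip{A}{B}=\Tr(A^*B)$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Frobenius and operator norms. Distances and projections refer to $\|\cdot\|_2$. With $\Tr_s$ the partial trace over the system, put
\[
\CP=\{\Psi:\Psi\ge0\},\qquad \TP=\{\Psi:\Tr_s\Psi=\one/d\},\qquad \CPTP=\CP\cap\TP .
\]
We identify channels with elements of $\CPTP$. If $H=H_+-H_-$ is the decomposition of $H$ into positive and negative parts, then
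\[
\Proj_{\CP}[H]=H_+,\qquad
\Proj_{\TP}[H]=H+\frac{\one}{d}\otimes\Big(\frac{\one}{d}-\Tr_sH\Big).
\]
In particular, $\Proj_{\TP}[Y]$ is a channel whenever $Y\ge0$ and $\Tr_sY\le\one/d$. We abbreviate
\[
\delta(H)=\dist(H,\CPTP),\qquad e(H)=\dist(H,\TP)=d^{-1/2}\,\|\Tr_sH-\one/d\|_2 .
\]
We use the standard fact that, for a closed convex set $\Poly$ and $\Phi\in\Poly$,
\begin{equation}\label{eq:pyth}
\|\Proj_{\Poly}[H]-\Phi\|_2^2\le\|H-\Phi\|_2^2-\dist(H,\Poly)^2 .
\end{equation}

An iteration of AP maps $H$ to $\Proj_{\TP}[H_+]$. HIP uses the half-space $\{\Psi:\ip{H_-}{\Psi}\ge0\}$, which contains $\CP$. Its simplest version, called oneHIP in \cite{SKKG}, projects $H$ onto the intersection of this half-space with $\TP$.

A \emph{diagonalisation} always means that of a $d^2\times d^2$ matrix. Operation counts are in exact arithmetic, with the spectral decomposition of an $n\times n$ matrix counted as $O(n^3)$ operations. A diagonalisation therefore costs $O(d^6)$.

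\section{Methods of projection}\label{sec:methods}

\subsection{Filtering the Kraus operators}

Let $X\ge0$ have spectral decomposition $X=\sum_x xP_x$. We can write $X=\sum_i|k_i\rangle\langle k_i|$ with orthogonal eigenvectors $k_i$, normalised so that $\|k_i\|^2=x_i>0$ is the corresponding eigenvalue. Up to a common factor, these are the vectorised canonical Kraus operators.

A small change $k_i\to k_i'$ moves $|k_i\rangle\langle k_i|$ by an amount of order $\sqrt{x_i}\,\|k_i-k_i'\|$. This suggests minimising $\sum_i x_i\|k_i-k'_i\|^2$ subject to $\Tr_s\sum_i|k_i'\rangle\langle k_i'|\le\one/d$. Without the weights $x_i$, and with equality in the constraint, this would be the problem solved by partial normalisation \cite{AT,AST}. The Lagrange dual of the weighted problem is to maximise
\begin{equation}\label{eq:psi}
\psi(\nu)=\sum_{x>0}\Tr\big[\sigma_x\,x\nu(x+\nu)^{-1}\big]-\frac{\Tr\nu}{d},
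\qquad \sigma_x=\Tr_s(xP_x),
\end{equation}
over $d\times d$ matrices $\nu\ge0$. We take \eqref{eq:psi} as our definition.

Since $x\nu(x+\nu)^{-1}=x-x^2(x+\nu)^{-1}$, the function $\psi$ is concave. It satisfies $\psi(0)=0$ and $\psi(\nu)\le\|X\|_2^2-\Tr\nu/d$, so it attains its maximum
\[
\mu(X)=\max_{\nu\ge0}\psi(\nu)\ \ge 0 .
\]
The multiplier $\nu$ acts on each Kraus operator through a filter that depends on its eigenvalue:
\begin{equation}\label{eq:filter}
k_i'=\big(\one\otimes x_i(x_i+\nu)^{-1}\big)k_i .
\end{equation}

\subsection{An inequality for pairs of positive matrices}

Let $X=\sum_xxP_x$ and $V=\sum_vvQ_v$ be positive semidefinite matrices of the same size. The sums include the zero eigenvalue. Put $w(x,v)=x/(x+v)$, with $w(0,0)=1/2$, and define
\begin{equation}\label{eq:defs}
\begin{aligned}
G&=\sum_{x,v}w(x,v)\,Q_vP_x, &\qquad T&=VG=(\one-G)X,\\
Y&=GXG^*, & S&=(\one-G)^*V(\one-G).
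\end{aligned}
\end{equation}
Thus $G$ solves the Sylvester equation $VG+GX=X$, and $Y,S\ge0$. Equations of this type, and the weights $\Tr(P_xQ_v)$ used in our proofs, are familiar from the theory of quantum divergences \cite{LR,NS}.

When $V=\one\otimes\nu$ we write $Y_\nu$ and $S_\nu$. Then $Y_\nu=\sum_i|k_i'\rangle\langle k_i'|$ is the result of the filter \eqref{eq:filter}. The matrix $S_\nu$ is obtained by exchanging the roles of $X$ and $V$, and it will be the normal of the second hyperplane.

\begin{lemma}\label{lem:key}
Let $M=G^*VG$ and $M'=(\one-G)X(\one-G)^*$. Then $\|M\|_2\le\|T\|_2$ and $\|M'\|_2\le\|T\|_2$. Moreover,
\[
\|X-Y\|_2\le2\|T\|_2,\qquad \|V-S\|_2\le2\|T\|_2,\qquad \|(X-Y)-(V-S)\|_2\le\sqrt2\,\|T\|_2 .
\]
\end{lemma}

The proof is in Appendix \ref{app:key}. The constants $1$ and $2$ are optimal already for scalars. The lemma would be immediate if $G$ and $\one-G$ were contractions, but they need not be. When the two spectra interlace on widely separated scales, $G$ approaches the triangular truncation of an arbitrary unitary, whose operator norm is unbounded in the dimension.

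\subsection{Filtered hyperplane intersection projection}

The multiplier does not have to be exactly optimal.

\begin{definition}
A matrix $\nu\ge0$ is \emph{admissible} for $X\ge0$ if $\max\{e(X)^2,\psi(\nu)\}\ge\delta(X)^2/6$.
\end{definition}

We show in Section \ref{sec:bounds} that every maximiser of $\psi$ is admissible, and that an admissible $\nu$ is cheap to find. Given a Hermitian $H$, take $X=H_+$ and an admissible $\nu$ for $X$, and set
\begin{equation}\label{eq:poly}
\Poly(H)=\big\{\Psi\in\TP:\ \ip{H_-}{\Psi}\ge0,\ \ip{S_\nu}{\Psi}\ge0\big\}.
\end{equation}
This polyhedron contains $\CPTP$, because $H_-$ and $S_\nu$ are positive semidefinite. Once $H$ has been diagonalised and $\nu$ is known, forming the two normals takes a bounded number of matrix products. Projecting onto $\Poly(H)$ then reduces to a quadratic program in two variables. Algorithm \ref{alg} iterates this projection.

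\begin{algorithm}[ht]
\caption{Filtered hyperplane intersection projection}\label{alg}
\begin{algorithmic}[1]
\Function{FilteredHIP}{$H_0$ a state outside $\CPTP$}
\For{$t=0,1,2,\dots$}
\State diagonalise $H_t$ and set $X\gets(H_t)_+$
\State compute an admissible $\nu$ and a channel $\hat Y_t$ for $X$, as in Proposition \ref{prop:cost}
\If{$t\ge1$ and $\|\hat Y_t-H_t\|_2\le\frac14\|H_1-H_0\|_2^2$}
\State \Return $\hat Y_t$
\EndIf
\State $H_{t+1}\gets\Proj_{\Poly(H_t)}[H_t]$
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

To approximate the nearest channel to a Hermitian matrix $H_0$, we use the same polyhedra in Haugazeau's scheme \cite{Haugazeau,BC}. Put $Z_0=H_0$ and
\begin{equation}\label{eq:haug}
Z_{t+1}=\Proj_{\Poly(Z_t)\cap\mathcal H_t}[H_0],\qquad
\mathcal H_t=\{\Psi:\ip{H_0-Z_t}{\Psi-Z_t}\le0\}.
\end{equation}
This also takes one diagonalisation per iteration.

\section{Error bounds and iteration complexities}\label{sec:bounds}

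Our first result says that the small problem \eqref{eq:psi} determines the distance to $\CPTP$ up to a universal factor.

\begin{theorem}\label{thm:one}
Let $X\ge0$, let $\nu_*$ maximise $\psi$, and put $\hat Y=\Proj_{\TP}[Y_{\nu_*}]$. Then $\hat Y$ is a channel, and
\begin{equation}\label{eq:sandwich}
\max\{e(X)^2,\mu(X)\}\ \le\ \delta(X)^2\ \le\ \|\hat Y-X\|_2^2\ \le\ e(X)^2+4\mu(X).
\end{equation}
In particular, $\|\hat Y-X\|_2\le\sqrt5\,\delta(X)$. Moreover,
\begin{equation}\label{eq:factor2}
\|\hat Y-\Phi\|_2\le2\,\|X-\Phi\|_2\qquad\text{for all }\Phi\in\CPTP .
\end{equation}
If $X=H_+$ for a Hermitian matrix $H$, then $\|\hat Y-H\|_2\le\sqrt6\,\delta(H)$.
\end{theorem}

The lower bound in \eqref{eq:sandwich} is certified by $\TP$ and the hyperplane with normal $S_{\nu_*}$. This leads to the second result.

\begin{theorem}\label{thm:two}
For every Hermitian $H$ and every $\nu$ that is admissible for $H_+$,
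\[
\tfrac17\,\delta(H)^2\ \le\ \dist(H,\Poly(H))^2\ \le\ \delta(H)^2 .
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:main}. The next proposition, proved in Appendix \ref{app:cost}, shows that the optimisation over $\nu$ costs less than a diagonalisation. It also accounts for the error of solving that problem inexactly.

\begin{proposition}\label{prop:cost}
Suppose that $X\ge0$ has rank $r$ and is given by its nonzero eigenvalues and their eigenvectors. Assume $e(X)>0$, and put $\Lambda=\max\{1,\|X\|_2\}$ and $\ell=\log\big(d\Lambda(2+1/e(X))\big)$. With
\[
O\big(rd^3+d^4\Lambda^{1/2}\ell^{5/2}\big)
\]
operations one can compute an admissible $\nu$ and a channel $\hat Y$ that satisfies \eqref{eq:factor2} and $\|\hat Y-X\|_2\le3\,\delta(X)$. The channel is returned as a sum of at most $r$ rank-one terms and a term $\one\otimes B$ with $B\ge0$.
\end{proposition}

If $e(X)=0$, then $X$ is a channel and we take $\nu=0$ and $\hat Y=X$. When $X$ is a state, and throughout Algorithm \ref{alg}, we have $\Lambda=1$. The second term of the cost is then the number of entries of a Choi matrix, up to logarithmic factors.

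We now state the iteration complexities, which are proved in Appendix \ref{app:rates}.

\begin{theorem}\label{thm:rates}
Let $H_0$ be Hermitian, with $\delta_0=\delta(H_0)>0$.
\begin{enumerate}
\item[(i)] The iterates $H_{t+1}=\Proj_{\Poly(H_t)}[H_t]$ satisfy, for all $\Phi\in\CPTP$,
\[
\|H_{t+1}-\Phi\|_2\le\|H_t-\Phi\|_2,\qquad \delta(H_t)^2\le(6/7)^t\,\delta_0^2 .
\]
\item[(ii)] If $H_0$ is a state, Algorithm \ref{alg} stops after at most $13\ln(112/\delta_0)+2$ diagonalisations. Its output $\hat Y$ is a channel, and $\|\hat Y-\Phi\|_2\le\|H_0-\Phi\|_2$ for all $\Phi\in\CPTP$.
\item[(iii)] The iterates \eqref{eq:haug} satisfy
\[
\big\|Z_t-\Proj_{\CPTP}[H_0]\big\|_2^2\le\frac{28}{t+28}\,\delta_0^2 .
\]
\end{enumerate}
All three statements remain true if the polyhedra are intersected with further half-spaces that contain $\CPTP$, such as those stored by HIP.
\end{theorem}

\subsection{Consequences for PLS}

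Consider a channel $\Phi$ on $k$ qubits, so that $d=2^k$, and a sample of size $N$. The proof of \cite[Theorem 1]{SKKG} shows that, for $\epsilon\in(0,1)$,
\begin{equation}\label{eq:skkg}
\Pr\big[\|\CPone-\Phi\|_2\ge\epsilon\big]\le d^2\exp\Big(-\frac{3N\epsilon^2g(k)}{64\rank\Phi}\Big).
\end{equation}
Here $g(k)=9^{-k}$ for Pauli measurements. For mutually unbiased bases, $g(k)=4^{-k}/2$ with an ancilla and $g(k)=4^{-k}/4$ without one. Theorem \ref{thm:rates}(ii) and \eqref{eq:factor2} immediately give the following.

\begin{corollary}
The output of Algorithm \ref{alg} on $\CPone$ obeys the bound \eqref{eq:skkg}. The channel of Proposition \ref{prop:cost} for $X=\CPone$ obeys it with $256$ in place of $64$.
\end{corollary}

The second estimator uses only the eigenvectors that survive the thresholding step, and it can be stored in $O(rd^2)$ numbers, where $r=\rank\CPone$.

\subsection{Other constraints}

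The geometric results use very little about the partial trace.

\begin{corollary}\label{cor:general}
Let $\mathcal A$ be a unital $*$-subalgebra of a full matrix algebra, let $\mathbb E$ be the orthogonal projection onto $\mathcal A$, and let $C\in\mathcal A$ be positive definite. Replace $\TP$ by $\{\Psi:\mathbb E\Psi=C\}$, and replace \eqref{eq:psi} by
\[
\psi(V)=\sum_{x>0}\Tr\big[x^2P_xV(x+V)^{-1}\big]-\ip{V}{C},\qquad 0\le V\in\mathcal A .
\]
Then Theorems \ref{thm:one} and \ref{thm:two} and parts (i) and (iii) of Theorem \ref{thm:rates} hold with the same constants.
\end{corollary}

This covers channels with different input and output dimensions. It also covers measurements and instruments, whose Choi matrices are block diagonal in the classical outcome, since every step of the construction preserves that form.

Taking $\mathcal A$ to be the diagonal matrices and $C=\one$ gives the nearest correlation matrix problem \cite{Higham,HS}. There the maximisation splits into scalar problems: $V_{jj}$ is the least $v\ge0$ with $\sum_{x>0}x^3(P_x)_{jj}/(x+v)^2\le1$. One spectral decomposition thus yields a correlation matrix whose distance to the input is within a factor $\sqrt6$ of optimal.

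\section{Comparison of projection algorithms}\label{sec:comparison}

The following proposition, proved in Appendix \ref{app:slow}, shows that the earlier methods do depend on the dimension. In parts (i) and (ii) the input is a state $X$, the algorithms start from $H_0=\Proj_{\TP}[X]$, and $H_t\in\TP$ is the iterate after $t$ diagonalisations.

\begin{proposition}\label{prop:slow}
\leavevmode
\begin{enumerate}
\item[(i)] For every state $X$, AP satisfies $\delta(H_t)^2\le\big(1-\frac1{d^2+1}\big)^t\delta(X)^2$.
\item[(ii)] For every even $d\ge4$ there is a state $X\notin\CPTP$ on which AP, Dykstra's algorithm and oneHIP all satisfy
\[
\delta(H_t)\ge\tfrac13\big(1-4/d^2\big)^t\,\delta(X)\qquad\text{for all }t\ge0 .
\]
\item[(iii)] For every even $d\ge4$ there are a state $X$ with invertible marginal $\sigma=\Tr_sX$ and a channel $\Phi\neq X$ such that the partial normalisation $X'=(\one\otimes(d\sigma)^{-1/2})X(\one\otimes(d\sigma)^{-1/2})$ satisfies
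\[
\|X'-\Phi\|_2\ge\tfrac d3\,\|X-\Phi\|_2 .
\]
\end{enumerate}
\end{proposition}

The three algorithms in part (ii) are the three that stall in the simulations of \cite{SKKG}. Filtered HIP differs from oneHIP by one half-space per iteration. By Theorem \ref{thm:rates}(i), that half-space removes the whole factor $d^2=4^k$. We prove no lower bound for the versions of HIP that store past hyperplanes, or for quasi-Newton methods on the dual problem.

\section{Conclusions and outlook}

The spectral decomposition of a matrix determines its Frobenius distance to the set of channels, up to a universal factor, through a concave problem on the ancilla alone. The solution of that problem provides a nearby channel and a separating hyperplane. The channel gives a version of PLS with no further large diagonalisation. The hyperplane gives a version of HIP whose rate does not depend on the number of qubits.

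The results are worst-case bounds, and we have not compared the algorithms numerically. The rate for the exact projection is sublinear, so the interior-point bound remains better at very high relative accuracy. It would be interesting to know whether a dimension-free linear rate is possible for that problem. Unital channels are another open case, because their two marginal constraints do not come from a single algebra.

\begin{thebibliography}{99}
\bibitem{SKKG} T.~Surawy-Stepney, J.~Kahn, R.~Kueng, and M.~Gu\c{t}\u{a}. ``Projected least-squares quantum process tomography''. Quantum \textbf{6}, 844 (2022). arXiv:2107.01060.
\bibitem{CDLPW} Y.-L.~Cheung, D.~Drusvyatskiy, C.-K.~Li, D.~Pelejo, and H.~Wolkowicz. ``Projection methods in quantum information science'' (2014). arXiv:1407.6604.
\bibitem{Dykstra} R.~L.~Dykstra. ``An algorithm for restricted least squares regression''. J. Amer. Statist. Assoc. \textbf{78}, 837--842 (1983).
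\bibitem{Knee} G.~C.~Knee, E.~Bolduc, J.~Leach, and E.~M.~Gauger. ``Quantum process tomography via completely positive and trace-preserving projection''. Phys. Rev. A \textbf{98}, 062336 (2018).
\bibitem{Malick} J.~Malick. ``A dual approach to semidefinite least-squares problems''. SIAM J. Matrix Anal. Appl. \textbf{26}, 272--284 (2004).
\bibitem{Pang} C.~H.~J.~Pang. ``Set intersection problems: supporting hyperplanes and quadratic programming''. Math. Program. \textbf{149}, 329--359 (2015).
\bibitem{BB} H.~H.~Bauschke and J.~M.~Borwein. ``On projection algorithms for solving convex feasibility problems''. SIAM Rev. \textbf{38}, 367--426 (1996).
\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii. ``Interior-point polynomial algorithms in convex programming''. SIAM (1994).
\bibitem{Xiao} S.~Xiao et al. ``A two-stage solution to quantum process tomography: error analysis and optimal design''. IEEE Trans. Inf. Theory (2025).
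\bibitem{BZAF} J.~Barber\`a-Rodr\'iguez, L.~Zambrano, A.~Ac\'in, and D.~Farina. ``Boosting projective methods for quantum process and detector tomography'' (2024). arXiv:2406.11646.
\bibitem{AST} A.~Afham, S.~Sen, and M.~Tomamichel. ``Fast and sure-ious quantum process tomography'' (2026). arXiv:2609.39941.
\bibitem{AT} A.~Afham and M.~Tomamichel. ``Projections with respect to Bures distance and fidelity: closed-forms and applications'' (2026). arXiv:2602.14732.
\bibitem{LR} A.~Lesniewski and M.~B.~Ruskai. ``Monotone Riemannian metrics and relative entropy on noncommutative probability spaces''. J. Math. Phys. \textbf{40}, 5702--5724 (1999).
\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a. ``The Chernoff lower bound for symmetric quantum hypothesis testing''. Ann. Statist. \textbf{37}, 1040--1057 (2009).
\bibitem{Haugazeau} Y.~Haugazeau. ``Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes''. Thesis, Universit\'e de Paris (1968).
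\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes. ``A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces''. Math. Oper. Res. \textbf{26}, 248--264 (2001).
\bibitem{Higham} N.~J.~Higham. ``Computing the nearest correlation matrix---a problem from finance''. IMA J. Numer. Anal. \textbf{22}, 329--343 (2002).
\bibitem{HS} N.~J.~Higham and N.~Strabi\'c. ``Bounds for the distance to the nearest correlation matrix''. SIAM J. Matrix Anal. Appl. \textbf{37}, 1088--1102 (2016).
\bibitem{Nesterov} Yu.~Nesterov. ``Smooth minimization of non-smooth functions''. Math. Program. \textbf{103}, 127--152 (2005).
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Exchanging $X$ and $V$ replaces $G$, $T$, $Y$, $M$ by $(\one-G)^*$, $T^*$, $S$, $M'$. It therefore suffices to bound $M$, $X-Y$ and $(X-Y)-(V-S)$.

\emph{Step 1: a family of operator inequalities.} Put $J=V^{1/2}GG^*V^{1/2}$. We claim that
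\begin{equation}\label{eq:J}
J\le D_s:=\frac{s^2+V^2}{2s}\qquad\text{for every }s>0 .
\end{equation}
Let
\[
\Gamma=\int_0^\infty V^{1/2}e^{-uV}e^{-uX}X^{1/2}\,du=\sum_{x,v>0}\frac{\sqrt{xv}}{x+v}\,Q_vP_x .
\]
We have $\int_0^\infty Xe^{-2uX}du\le\one/2$, and likewise for $V$. The Cauchy--Schwarz inequality gives $\|\Gamma\|_\infty\le1/2$. For $x+v>0$,
\[
\sqrt v\,\frac{x}{x+v}=\sqrt v\,\frac{x}{x+s}+(s-v)\,\frac{\sqrt{xv}}{x+v}\,\frac{\sqrt x}{x+s}.
\]
Hence $V^{1/2}G=R_1C_1+R_2C_2$, where
\[
R_1=V^{1/2},\quad R_2=\frac{s-V}{\sqrt{2s}},\quad C_1=X(X+s)^{-1},\quad C_2=\sqrt{2s}\;\Gamma X^{1/2}(X+s)^{-1}.
\]
Now $C_1^*C_1+C_2^*C_2\le(X^2+sX/2)(X+s)^{-2}\le\one$, so the block column with entries $C_1,C_2$ is a contraction. Therefore $J\le R_1R_1^*+R_2R_2^*=D_s$.

\emph{Step 2: the bound on $M$.} Since $0\le J\le D_s$ and $D_s$ is invertible, $J^{1/2}D_s^{-1}J^{1/2}\le\one$. It follows that $JD_s^{-1}J\le J$. Work in an orthonormal eigenbasis of $V$, with eigenvalues $v_j$. The rows and columns of $J$ with $v_j=0$ vanish, and we omit them. For each remaining $j$, take the $j$th diagonal entry of the last inequality with the choice $s=v_j$:
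\[
\sum_{l}\frac{2v_j}{v_j^2+v_l^2}\,|J_{jl}|^2\le J_{jj}.
\]
Multiply by $v_j$, sum over $j$, and symmetrise the left side in $j$ and $l$. This gives $\Tr J^2\le\Tr(VJ)$. As $\Tr J^2=\|M\|_2^2$ and $\Tr(VJ)=\|VG\|_2^2$, we obtain $\|M\|_2\le\|T\|_2$.

\emph{Step 3: the bound on $X-Y$.} Put $W=GT^*$. The two expressions for $T$ give
\[
W=GX-GXG^*,\qquad W=GG^*V .
\]
The first shows that $X-Y=T+W$, and the second that $\Tr W^2=\|M\|_2^2$. Let the subscripts $h$ and $a$ denote Hermitian and anti-Hermitian parts. Since $T+W$ is Hermitian, $W_a=-T_a$. Consequently,
\[
\|W_h\|_2^2=\operatorname{Re}\Tr W^2+\|W_a\|_2^2=\|M\|_2^2+\|T_a\|_2^2 ,
\]
and
\[
\|X-Y\|_2^2=\|T_h+W_h\|_2^2\le2\|T_h\|_2^2+2\|W_h\|_2^2=2\|T\|_2^2+2\|M\|_2^2\le4\|T\|_2^2 .
\]

\emph{Step 4: the difference.} Expanding the definitions gives $X-Y=T+T^*-M'$ and $V-S=T+T^*-M$. The difference is $M-M'$. Both $M$ and $M'$ are positive semidefinite, so $\|M-M'\|_2^2\le\|M\|_2^2+\|M'\|_2^2\le2\|T\|_2^2$. \qed

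\section{Proofs of Theorems \ref{thm:one} and \ref{thm:two}}\label{app:main}

Fix $X\ge0$ and $\nu\ge0$, and use the notation \eqref{eq:defs} with $V=\one\otimes\nu$. The matrices $Q_vP_x$ are mutually orthogonal in the Frobenius inner product, with squared norms $p=p_{xv}=\Tr(P_xQ_v)$. Write $w=w(x,v)$ and note that $vw=x(1-w)$. Summing over $x$ and $v$, we have
\begin{equation}\label{eq:sums}
\begin{aligned}
\ip{V}{Y}&=\sum p\,xv\,w^2, &\qquad \ip{V-S}{X}&=\sum p\,xv\,\big(1-(1-w)^2\big),\\
\|T\|_2^2&=\sum p\,xv\,w(1-w), & \psi(\nu)&=\sum p\,xv\,w-\Tr\nu/d .
\end{aligned}
\end{equation}
Differentiating \eqref{eq:psi} gives
\[
\nabla\psi(\nu)=\sum_{x>0}x^2(x+\nu)^{-1}\sigma_x(x+\nu)^{-1}-\one/d=\Tr_sY-\one/d .
\]
From \eqref{eq:sums} we read off two identities:
\begin{align}
\psi(\nu)&=\|T\|_2^2+\ip{\nu}{\nabla\psi(\nu)},\label{eq:id1}\\
\ip{V-S}{X}-\Tr\nu/d&=\psi(\nu)+\|T\|_2^2 .\label{eq:id2}
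\end{align}

\begin{lemma}\label{lem:cut}
If $\Psi\in\TP$ and $\ip{S}{\Psi}\ge0$, then
\begin{equation}\label{eq:cut}
\ip{V-S}{X-\Psi}\ge\psi(\nu)+\|T\|_2^2 ,
\end{equation}
and $\|X-\Psi\|_2^2\ge\max\{e(X)^2,\psi(\nu)\}$.
\end{lemma}

\begin{proof}
On $\TP$ we have $\ip{V}{\Psi}=\Tr\nu/d$, so \eqref{eq:cut} follows from \eqref{eq:id2}. By Lemma \ref{lem:key}, the left side of \eqref{eq:cut} is at most $2\|T\|_2\|X-\Psi\|_2\le\|T\|_2^2+\|X-\Psi\|_2^2$. Hence $\psi(\nu)\le\|X-\Psi\|_2^2$. The bound by $e(X)^2$ holds because $\Psi\in\TP$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $\nu=\nu_*$ and write $\mu=\mu(X)$. The optimality conditions on the positive cone are
\begin{equation}\label{eq:kkt}
\nabla\psi(\nu_*)\le0,\qquad\ip{\nu_*}{\nabla\psi(\nu_*)}=0 .
\end{equation}
The first says that $\Tr_sY\le\one/d$, so $\hat Y$ is a channel. The second, with \eqref{eq:id1}, gives $\|T\|_2^2=\mu$.

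Lemma \ref{lem:cut} applies to every channel, which proves the first inequality in \eqref{eq:sandwich}. The second holds because $\hat Y$ is a channel. For the third, Pythagoras' theorem and Lemma \ref{lem:key} give
\begin{equation}\label{eq:upper}
\|\hat Y-X\|_2^2=e(X)^2+\|\Proj_{\TP}[Y]-\Proj_{\TP}[X]\|_2^2\le e(X)^2+\|Y-X\|_2^2\le e(X)^2+4\mu .
\end{equation}

Now let $\Phi$ be a channel, and put $\rho=\|X-\Phi\|_2$ and $U=X-Y$. By Lemma \ref{lem:key} and \eqref{eq:cut},
\begin{equation}\label{eq:expand}
\begin{aligned}
\|X-U-\Phi\|_2^2&=\rho^2-2\ip{V-S}{X-\Phi}-2\ip{U-(V-S)}{X-\Phi}+\|U\|_2^2\\
&\le\rho^2+2\sqrt2\,\|T\|_2\,\rho+2\big(\|T\|_2^2-\psi(\nu)\big).
\end{aligned}
\end{equation}
Here $\|T\|_2^2=\psi(\nu_*)=\mu\le\rho^2$, so the right side is at most $(1+2\sqrt2)\rho^2\le4\rho^2$. Projecting $Y=X-U$ onto $\TP$ does not increase its distance to $\Phi$. This proves \eqref{eq:factor2}.

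Finally, suppose that $X=H_+$. Since $\ip{H_-}{X}=0$, every Hermitian $\Psi$ satisfies
\begin{equation}\label{eq:split}
\|H-\Psi\|_2^2=\|H_-\|_2^2+\|X-\Psi\|_2^2+2\ip{H_-}{\Psi}.
\end{equation}
Thus $\delta(H)^2\ge\|H_-\|_2^2+\delta(X)^2$. By the Cauchy--Schwarz inequality, $\|\hat Y-H\|_2\le\|H_-\|_2+\sqrt5\,\delta(X)\le\sqrt6\,\delta(H)$.
\end{proof}

By \eqref{eq:sandwich}, $\max\{e(X)^2,\mu(X)\}\ge\delta(X)^2/5$. Hence every $\nu\ge0$ with
\begin{equation}\label{eq:adm}
\psi(\nu)\ge\mu(X)-\delta(X)^2/30
\end{equation}
is admissible.

\begin{proof}[Proof of Theorem \ref{thm:two}]
The upper bound holds because $\CPTP\subseteq\Poly(H)$. Let $X=H_+$ and $\Psi\in\Poly(H)$. By \eqref{eq:split}, Lemma \ref{lem:cut} and admissibility,
\[
\|H-\Psi\|_2^2\ge\|H_-\|_2^2+\tfrac16\,\delta(X)^2\ge\tfrac17\big(\|H_-\|_2+\delta(X)\big)^2\ge\tfrac17\,\delta(H)^2 .\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:rates} and Corollary \ref{cor:general}}\label{app:rates}

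We use only that $\Poly(H)$ is a closed convex subset of $\TP$ which contains $\CPTP$ and obeys Theorem \ref{thm:two}. These properties survive intersection with half-spaces that contain $\CPTP$.

\emph{Part (i).} By \eqref{eq:pyth} and Theorem \ref{thm:two}, every channel $\Phi$ satisfies
\begin{equation}\label{eq:step}
\|H_{t+1}-\Phi\|_2^2\le\|H_t-\Phi\|_2^2-\|H_{t+1}-H_t\|_2^2\le\|H_t-\Phi\|_2^2-\tfrac17\delta(H_t)^2 .
\end{equation}
Choosing $\Phi$ nearest to $H_t$ gives $\delta(H_{t+1})^2\le\frac67\delta(H_t)^2$.

If $H_0$ is a state, every $H_t$ has trace one, so $\|H_t\|_2^2=\|H_t-\one/d^2\|_2^2+1/d^2$. Taking $\Phi=\one/d^2$ in \eqref{eq:step} then shows that $\|H_t\|_2\le1$. This justifies the earlier claim that $\Lambda=1$ throughout Algorithm \ref{alg}.

\emph{Part (ii).} Put $s=\|H_1-H_0\|_2$. Then $\delta_0^2/7\le s^2\le\delta_0^2\le1$. For $t\ge1$ and every channel $\Phi$, \eqref{eq:step} gives
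\[
\|H_t-\Phi\|_2^2\le\|H_0-\Phi\|_2^2-s^2\le2 .
\]
Suppose that the stopping test holds, so that $a:=\|\hat Y_t-H_t\|_2\le s^2/4$. Then $2\sqrt2\,a+a^2\le s^2$, and
\[
\|\hat Y_t-\Phi\|_2^2\le\|H_t-\Phi\|_2^2+2\sqrt2\,a+a^2\le\|H_0-\Phi\|_2^2 .
\]
It remains to bound the stopping time. By Proposition \ref{prop:cost} and \eqref{eq:split},
\[
\|\hat Y_t-H_t\|_2\le\|(H_t)_-\|_2+3\,\delta((H_t)_+)\le4\,\delta(H_t)\le4(6/7)^{t/2}\delta_0 .
\]
The test holds once this is at most $\delta_0^2/28$. Since $2/\ln(7/6)<13$, that happens no later than $t=\lceil13\ln(112/\delta_0)\rceil$. By then the algorithm has used $t+1$ diagonalisations.

\emph{Part (iii).} We first show by induction that $\CPTP\subseteq\mathcal H_t$. The set $\mathcal H_0$ is the whole space. If the inclusion holds for $t$, then $Z_{t+1}$ is the projection of $H_0$ onto a closed convex set that contains $\CPTP$, and this set lies in $\mathcal H_{t+1}$.

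Let $\Phi_0=\Proj_{\CPTP}[H_0]$ and $u_t=\delta_0^2-\|Z_t-H_0\|_2^2$. Every $\Psi\in\mathcal H_t$ satisfies
\[
\|\Psi-H_0\|_2^2\ge\|Z_t-H_0\|_2^2+\|\Psi-Z_t\|_2^2 .
\]
Taking $\Psi=\Phi_0$ gives $\|Z_t-\Phi_0\|_2^2\le u_t$. Taking $\Psi=Z_{t+1}\in\Poly(Z_t)$ gives $u_{t+1}\le u_t-\delta(Z_t)^2/7$. The triangle inequality gives $\delta(Z_t)\ge\delta_0-\|Z_t-H_0\|_2\ge u_t/(2\delta_0)$. Therefore
\[
u_{t+1}\le u_t-\frac{u_t^2}{28\,\delta_0^2}.
\]
While $u_{t+1}>0$, this implies $1/u_{t+1}\ge1/u_t+1/(28\delta_0^2)$. As $u_0=\delta_0^2$, we obtain $u_t\le28\delta_0^2/(t+28)$. \qed

\begin{proof}[Proof of Corollary \ref{cor:general}]
Lemma \ref{lem:key} holds for arbitrary $X,V\ge0$. In Appendix \ref{app:main}, replace $\nu$ by $V$ and $\Tr\nu/d$ by $\ip{V}{C}$. The maximum of $\psi$ is attained because $C$ is positive definite. The gradient of $\psi$ within $\mathcal A$ is $\mathbb EY-C$. The positive cone of $\mathcal A$ is self-dual within $\mathcal A$, so \eqref{eq:kkt} holds and gives $\mathbb EY\le C$. Hence the projection $Y+C-\mathbb EY$ of $Y$ onto the affine constraint is positive semidefinite. Finally, $\ip{V}{\Psi}=\ip{V}{C}$ whenever $\mathbb E\Psi=C$. No other property of $\TP$ was used.
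\end{proof}

\section{Proof of Proposition \ref{prop:cost}}\label{app:cost}

We first record a crude way of repairing a small violation of the marginal constraint.

\begin{lemma}\label{lem:shrink}
Let $Y\ge0$ and $\sigma=\Tr_sY$. Put $F=\one\otimes\max\{1,d\sigma\}^{-1/2}$, defined by functional calculus, and $Y^\flat=FYF$. Then $\Tr_sY^\flat\le\one/d$, and
\[
\|Y-Y^\flat\|_2^2\le d\,\|Y\|_\infty\,\|(\sigma-\one/d)_+\|_2^2 .
\]
\end{lemma}

\begin{proof}
The marginal of $Y^\flat$ is $\min\{\sigma,1/d\}$. Since $0\le F\le\one$ and $Y-Y^\flat=(\one-F)Y+FY(\one-F)$,
\[
\|Y-Y^\flat\|_2^2\le4\|(\one-F)Y\|_2^2\le4\|Y\|_\infty\Tr[(\one-F)^2Y]=4\|Y\|_\infty\big\|(\sqrt\sigma-d^{-1/2})_+\big\|_2^2 .
\]
For $u\ge1/d$ we have $\sqrt u-d^{-1/2}\le\frac{\sqrt d}{2}(u-1/d)$, which finishes the proof.
\end{proof}

Write $e$, $\delta$, $\mu$ for $e(X)$, $\delta(X)$, $\mu(X)$. Recall that $e^2\le\delta^2$ and $\mu\le\delta^2$, and note that $\delta\le2\Lambda$. Let $\eta\in(0,1/120]$ be an absolute constant, to be fixed at the end. In error terms, the constants implied by $O(\cdot)$ do not depend on $\eta$. In operation counts they may.

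\emph{Step 1: grouping the eigenvalues.} Put $\theta=\eta e/d$. For $x>\theta$, let $\tau(x)$ be the largest number of the form $\theta(1+\eta)^j$, $j\in\mathbb Z$, that does not exceed $x$. For $x\le\theta$, let $\tau(x)=0$. With $\tilde X=\tau(X)$ and $X_0=\sum_{x\le\theta}xP_x$, we have
\[
X=\tilde X+\Delta+X_0,\qquad0\le\Delta\le\eta\tilde X,\qquad\|X_0\|_2\le\eta e ,
\]
and all these matrices are functions of $X$. The number of distinct positive eigenvalues $\tau$ of $\tilde X$ is at most some $L=O(\ell)$. For each of them put $\tilde\sigma_\tau=\sum_{x:\tau(x)=\tau}\sigma_x$. These matrices can be computed in $O(rd^3)$ operations, and $\tilde\sigma_\tau\le2\tau d\,\one$. Define
\[
\tilde\psi(\nu)=\sum_{\tau>0}\Tr\big[\tilde\sigma_\tau\,\tau\nu(\tau+\nu)^{-1}\big]-\frac{\Tr\nu}{d}.
\]
The function $xv/(x+v)$ is increasing in $x$, homogeneous of degree one, and at most $x$. Hence, for all $\nu\ge0$,
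\begin{equation}\label{eq:compare}
\tilde\psi(\nu)\le\psi(\nu),\qquad\tilde\psi\Big(\frac{\nu}{1+\eta}\Big)\ge\frac{\psi(\nu)-\eta^2e^2}{1+\eta}.
\end{equation}

One evaluation of $\nabla\tilde\psi$ costs $O(Ld^3)$ operations. With $R_\tau=(\tau+\nu)^{-1}\le\one/\tau$, the second derivative of $\tilde\psi$ in a Hermitian direction $A$ is
\[
-2\sum_{\tau>0}\tau^2\Tr\big[R_\tau\tilde\sigma_\tau R_\tau\,AR_\tau A\big]\ \in\ \big[-4dL\|A\|_2^2,\ 0\big].
\]

\emph{Step 2: optimisation.} Put $\zeta=\eta/(d\Lambda)$, $\beta=4dL+\zeta$ and
\[
f(\nu)=\tilde\psi(\nu)-\tfrac\zeta2\|\nu\|_2^2 .
\]
On the positive cone, $f$ is $\zeta$-strongly concave and has a $\beta$-Lipschitz gradient. Let $\nu_\circ$ be its maximiser. Then $0\le f(\nu_\circ)\le\mu$.

We use the following result of Nesterov \cite[Theorem 2]{Nesterov}. Let $f$ be concave with a $\beta$-Lipschitz gradient on a closed convex set. Starting from a feasible $\nu_0$, $m$ steps of his accelerated method return a feasible point whose value is within $2\beta\|\nu_0-\nu_\circ\|_2^2/m^2$ of the maximum. Each step takes one gradient at a feasible point and two projections onto the set.

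Here a projection costs $O(d^3)$ operations. By strong concavity, a run of $m=\lceil4\sqrt{\beta/\zeta}\rceil$ steps divides the optimality gap by at least $4$. Start at $0$, where the gap is at most $\delta^2$, and make $\lceil\log_4(\beta/(\eta^2\zeta))\rceil$ consecutive runs. We obtain $\nu\ge0$ with
\[
\gamma:=f(\nu_\circ)-f(\nu)\le\eta^2(\zeta/\beta)\,\delta^2 .
\]
Since $\beta/\zeta=O(d^2\Lambda\ell)$ and $\log(\beta/\zeta)=O(\ell)$, this takes $O(d^4\Lambda^{1/2}\ell^{5/2})$ operations.

\emph{Step 3: $\nu$ is admissible.} Let $\nu_*$ maximise $\psi$. By \eqref{eq:kkt}, the positive semidefinite matrices $\nu_*$ and $\one/d-\Tr_sY_{\nu_*}$ have zero product. In the notation of \eqref{eq:sums} at $\nu_*$, this gives
\[
\|\nu_*\|_2^2/d=\ip{V^2}{Y}=\sum p\,xv^2w^2\le\|X\|_\infty\|T\|_2^2\le\Lambda\mu .
\]
Evaluating $f$ at $\nu_*/(1+\eta)$ and using \eqref{eq:compare}, we find $f(\nu_\circ)\ge\mu-3\eta\delta^2$. Thus $\psi(\nu)\ge f(\nu)\ge\mu-4\eta\delta^2$, and \eqref{eq:adm} holds.

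\emph{Step 4: approximate optimality conditions.} First, $\frac\zeta2\|\nu\|_2^2=\tilde\psi(\nu)-f(\nu)\le\mu+\gamma\le2\delta^2$. Next, smoothness gives
\[
\gamma\ge\ip{\nabla f(\nu)}{\nu'-\nu}-\tfrac\beta2\|\nu'-\nu\|_2^2\qquad\text{for all }\nu'\ge0 .
\]
The choice $\nu'=\nu+(\nabla f(\nu))_+/\beta$ yields $\|(\nabla f(\nu))_+\|_2^2\le2\beta\gamma$. The choice $\nu'=(1-\eta\zeta/\beta)\nu$ yields $\ip{\nu}{\nabla f(\nu)}\ge-3\eta\delta^2$. Now $\nabla\tilde\psi(\nu)=\nabla f(\nu)+\zeta\nu$, and $\|A_+\|_2$ is the distance from $A$ to the negative cone. Hence
\begin{equation}\label{eq:approxkkt}
\|(\nabla\tilde\psi(\nu))_+\|_2\le4\sqrt\zeta\,\delta,\qquad\ip{\nu}{\nabla\tilde\psi(\nu)}\ge-3\eta\delta^2 .
\end{equation}

\emph{Step 5: the channel.} Let $\tilde G,\tilde T,\tilde S$ be the matrices \eqref{eq:defs} for the pair $\tilde X$ and $V=\one\otimes\nu$. Put
\[
\tilde U=\tilde X-\tilde G\tilde X\tilde G^*,\qquad\tilde Y=\tilde G(X-X_0)\tilde G^*,\qquad\hat Y=\Proj_{\TP}[\tilde Y^\flat].
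\]
The matrix $\tilde Y$ is obtained by discarding the $k_i$ with $x_i\le\theta$ and applying \eqref{eq:filter} to the others, with $\tau(x_i)$ in place of $x_i$. In particular, $\Tr_s\tilde Y-\one/d=\nabla\tilde\psi(\nu)$. By Lemma \ref{lem:shrink}, $\hat Y$ is a channel. It has the stated form and costs $O((r+L)d^3)$ further operations.

Write $\tilde w=w(\tau(x),v)$. The formulas \eqref{eq:sums} for $\ip{V}{Y}$, $\ip{V-S}{X}$ and $\psi$ hold for $\ip{V}{\tilde Y}$, $\ip{V-\tilde S}{X}$ and $\tilde\psi$, with $\tilde w$ in place of $w$. The remaining formula becomes
\[
\|\tilde T\|_2^2=\sum p\,\tau(x)v\,\tilde w(1-\tilde w)\le\sum p\,xv\,\tilde w(1-\tilde w).
\]
So \eqref{eq:id1} and \eqref{eq:id2} hold for these quantities with $\ge$ in place of equality. Together with \eqref{eq:approxkkt}, this shows that, for every channel $\Phi$,
\begin{equation}\label{eq:tilde}
\|\tilde T\|_2^2\le\tilde\psi(\nu)+3\eta\delta^2\le(1+3\eta)\delta^2,\qquad
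\ip{V-\tilde S}{X-\Phi}\ge\tilde\psi(\nu)+\|\tilde T\|_2^2 .
\end{equation}

We now compare $\tilde Y^\flat$ with $X-\tilde U$. With $E=\one-\tilde G$,
\[
X-\tilde U-\tilde Y=X_0+E\Delta+\Delta E^*-E\Delta E^* .
\]
Since $\Delta$ commutes with $\tilde X$ and $0\le\Delta\le\eta\tilde X$, we have $\|E\Delta\|_2\le\eta\|E\tilde X\|_2=\eta\|\tilde T\|_2$. Also $0\le E\Delta E^*\le\eta E\tilde XE^*$, so $\|E\Delta E^*\|_2\le\eta\|\tilde T\|_2$ by Lemma \ref{lem:key}. Thus $\|X-\tilde U-\tilde Y\|_2=O(\eta)\delta$. As $\|\tilde U\|_2\le2\|\tilde T\|_2=O(\delta)$, it follows that $\|\tilde Y\|_\infty=O(\Lambda)$. Lemma \ref{lem:shrink} and \eqref{eq:approxkkt} then give $\|\tilde Y-\tilde Y^\flat\|_2^2=O(d\Lambda\zeta)\delta^2=O(\eta)\delta^2$. Altogether,
\[
\|\tilde Y^\flat-(X-\tilde U)\|_2=O(\sqrt\eta)\,\delta .
\]
As in \eqref{eq:upper}, we conclude that
\[
\|\hat Y-X\|_2^2\le e^2+\big(2\|\tilde T\|_2+O(\sqrt\eta)\delta\big)^2\le\big(5+O(\sqrt\eta)\big)\delta^2 .
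\]
For a channel $\Phi$, let $\rho=\|X-\Phi\|_2\ge\delta$. By Lemma \ref{lem:key} for the pair $(\tilde X,V)$ and by \eqref{eq:tilde}, the computation \eqref{eq:expand} applies with $\tilde U,\tilde S,\tilde T,\tilde\psi$. It gives $\|X-\tilde U-\Phi\|_2^2\le(1+2\sqrt2+O(\eta))\rho^2$, and therefore
\[
\|\hat Y-\Phi\|_2\le\|\tilde Y^\flat-\Phi\|_2\le\Big(\sqrt{1+2\sqrt2}+O(\sqrt\eta)\Big)\rho .
\]
Since $5<9$ and $1+2\sqrt2<4$, a small enough absolute constant $\eta$ gives both claimed bounds. \qed

\section{Proof of Proposition \ref{prop:slow}}\label{app:slow}

\emph{Part (i).} For $A\ge0$, the matrix $\Proj_{\TP}[A^\flat]$ is a channel. Pythagoras' theorem and Lemma \ref{lem:shrink} give
\[
\delta(A)^2\le e(A)^2+\|A-A^\flat\|_2^2\le\big(1+d^2\|A\|_\infty\big)\,e(A)^2 .
\]
As in Appendix \ref{app:rates}, the AP iterates satisfy $\|H_t\|_2\le1$. Taking $A=(H_t)_+$ and using \eqref{eq:pyth},
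\[
\delta(H_{t+1})^2\le\delta(A)^2-e(A)^2\le\Big(1-\frac1{d^2+1}\Big)\delta(A)^2\le\Big(1-\frac1{d^2+1}\Big)\delta(H_t)^2 .
\]
Since $\delta(H_0)\le\delta(X)$, the claim follows.

\emph{A family of examples.} Let $m=d/2$ and $q=d^2/2$. Let $\Pi$ project onto the first $m$ basis vectors of the ancilla. The vectors
\[
\frac1{\sqrt m}\sum_{j=0}^{m-1}e^{2\pi\mathrm{i}\,lj/m}\,|j+n \bmod d\rangle\otimes|j\rangle,\qquad0\le n<d,\quad0\le l<m,
\]
form an orthonormal basis $b_1,\dots,b_q$ of the range of $\one\otimes\Pi$. Each has ancilla marginal $\Pi/m$. For $y\in\mathbb R^q$ and $z\in\mathbb R$, put
\[
H(y,z)=\sum_{i=1}^qy_i\,|b_i\rangle\langle b_i|+\frac zq\,\one\otimes(\one-\Pi).
\]
On this family, $\Proj_{\CP}$ takes the positive part of each coordinate. The map $\Proj_{\TP}$ sets $z=1/2$ and shifts all the $y_i$ equally so that they sum to $1/2$. The matrix $\Phi_\star=H((\frac12,0,\dots,0),\frac12)$ is a channel. Every channel $\Phi$ satisfies $\langle b_1|\Phi|b_1\rangle\le\ip{\one\otimes\Pi}{\Phi}=1/2$, so
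\[
\delta(H(y,z))\ge a:=y_1-\tfrac12 .
\]
We call $a$ the excess. Fix $h\in(0,1/2)$.

\emph{Part (ii).} Split $\{2,\dots,q\}$ into two classes $I_1$ and $I_2$, of sizes $q/2$ and $q/2-1$. Let $X=H(y,\frac12-h)$, where $y_i=0$ on $I_1$, $y_i=h/q$ on $I_2$, and $\sum_iy_i=\frac12+h$. This is a state outside $\TP$, and
\[
\delta(X)\le\|X-\Phi_\star\|_2\le h\sqrt{1+1/q}\le\tfrac32h .
\]
The matrix $H_0=\Proj_{\TP}[X]$ has coordinates $-h/q$ on $I_1$ and $0$ on $I_2$, and its excess is $h/2\ge\delta(X)/3$. It suffices to show that each iteration multiplies the excess by at least $1-2/q=1-4/d^2$.

In AP, the projection onto $\CP$ sets $y_2,\dots,y_q$ to zero. The projection onto $\TP$ then subtracts $a/q$ from every $y_i$. The excess is multiplied by $1-1/q$, and $y_2,\dots,y_q$ are again non-positive.

Dykstra's algorithm has the same iterates. Its correction for $\TP$ is normal to $\TP$ and has no effect. Its correction for $\CP$ is non-positive and supported on the coordinates $2,\dots,q$, which are set to zero in any case.

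For oneHIP, suppose that the iterate equals a negative constant on one class and zero on the other, as $H_0$ does. Let $n$ be the size of the class on which it is zero. The half-space requires the sum over the negative class to be non-negative. The projection sets that class to zero and lowers each of the other $n+1$ coordinates of $y$ by $a/(n+1)$. The new iterate has the same form with the classes exchanged. Its excess is $an/(n+1)\ge a(1-2/q)$.

\emph{Part (iii).} Let $X=H((\frac12-h,0,\dots,0),\frac12+h)$. Then $\Phi=\Proj_{\TP}[X]$ has positive coordinates, so it is a channel, and $\|X-\Phi\|_2=h\sqrt{2/q}=2h/d$. The partial normalisation of $X$ is $\Phi_\star$, and $\|\Phi_\star-\Phi\|_2=h\sqrt{1-1/q}\ge2h/3$. \qed

\end{document}
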